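# The Cost of Assuming Gaussian Noise in Simulation Optimization with Common Random Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-optimization solvers are often designed and tested under Gaussian noise. The most faithful Gaussian substitute for a simulation is its *twin*, which has the same objective function, the same variances and the same correlations under common random numbers. For simulations in which linear combinations of outputs have bounded kurtosis, we determine up to a logarithmic factor the worst-case cost of carrying a solver's performance from the twin to the simulation. A single wrapper, which knows neither the mean nor the covariance, runs any solver with budget $T$ on the simulation using $O(T^{5/2})$ replications. The law of the entire run is within any prescribed total variation distance of its law on the twin, even if the solver reuses random-number streams adaptively. Conversely, we construct a random problem with kurtosis at most 4 whose twin is solved with probability 0.99 in $T$ replications, but on which no solver improves the initial solution with probability above 0.01 in $cT^{5/2}/(\log T)^{3/2}$ replications.

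## 1 Introduction and Motivation

A simulation-optimization (SO) solver searches for a good solution using noisy estimates of an objective function. It can often choose the random-number stream behind each estimate, and so compare solutions under common random numbers (CRN). Much of the methodology for doing so assumes that the outputs on a stream are jointly normal. Examples arise in ranking and selection [Kim and Nelson, 2001], metamodeling [Chen et al., 2012] and Bayesian optimization [Pearce et al., 2022]. Test problems, too, are commonly built by adding Gaussian noise to a known function.

Eckman et al. [2023] introduce progress curves and solvability profiles for comparing solvers, and they exclude such synthetic problems from their experiments. They object that the variances, gradient estimators and CRN effects of these problems do not resemble those of a simulation. One could answer the objection by giving the Gaussian noise exactly the covariance of a real simulation. We call the result the *Gaussian twin* of that simulation. If a solver performs well on the twins of a class of problems with budget $T$, what budget is needed to perform equally well on the problems themselves?

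The customary justification for normality is batching, but the relevant limit theorems concern solutions fixed in advance. For $T$ solutions, the bound of Bentkus [2003] controls convex events once the batch size exceeds order $T^{7/2}$. Fang and Koike [2024] reduce this to about $T^{5/2}$ using fourth moments. Smaller batches suffice in Wasserstein distance under a Poincaré inequality [Courtade et al., 2019], which excludes discrete outputs. Alternatively, one could fit a Gaussian model and sample from it. Learning a $T$-dimensional Gaussian in total variation takes order $T^2$ sample vectors [Devroye et al., 2020], or $T^3$ replications. A solver adds a further difficulty, because it chooses solutions after seeing outputs from the streams it will reuse.

The closest work that we know of transforms one statistical experiment into another. Lou et al. [2024] convert samples from specified location families into Gaussian and other samples. Chen et al. [2026] sample log-concave distributions from stochastic queries, and show that the tails of the noise govern the cost. Adaptive data analysis [Bassily et al., 2016] shows how a reused sample can answer adaptive queries accurately. Our task is to reproduce the joint law of the answers, including a covariance that is unknown and may be singular.

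Our contributions are the following:

- Under a kurtosis bound on linear combinations of outputs, we emulate $T$ adaptive calls to the twin with $O(T^{5/2})$ replications. Progress curves and solvability profiles carry over with any prescribed error in probability.
- We show that the exponent $5/2$ is optimal for kurtosis bounds of 4 or more. The lower bound applies to all solvers, including those designed for the hard problems, and matches the upper bound to within $(\log T)^{3/2}$.
- We show that the worst-case cost is at least of order $T^2$ even for sub-Gaussian noise, when performance is judged by the final recommendation.

Section 2 sets out the model. Section 3 gives the wrapper, Section 4 gives the lower bounds and Section 5 concludes. The appendices contain the proofs.

## 2 Problems, Solvers and Gaussian Twins

A problem is to minimize $f(x)=\mathbb{E}F(x,\xi)$ over a domain $\mathcal D$, starting from a solution $x_0$. We take $\mathcal D$ to be countable to avoid questions of measurability. Write $Z(x)=F(x,\xi)-f(x)$ and $K(x,x')=\mathbb{E}Z(x)Z(x')$.

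Let $\xi_1,\xi_2,\dots$ be i.i.d. *streams*. A *call* $(x,i)$ returns $F(x,\xi_i)$ and costs one replication. A *solver* with budget $T$ makes at most $T$ calls and recommends a solution after each one. Its choices may depend on its own randomness and on all earlier answers, and it may return to any stream at any time. Its *transcript* records its calls, answers and recommendations.

In the *Gaussian twin*, the call $(x,i)$ returns $f(x)+G_i(x)$, where $G_1,G_2,\dots$ are independent centered Gaussian processes with covariance $K$.

We measure performance as in Eckman et al. [2023]. Let $X(t)$ be the recommendation after a fraction $t$ of the budget, and let $x^*$ be optimal, with $f(x^*)<f(x_0)$. The *progress curve* and the *$\alpha$-solve time* are
$$\nu(t)=\frac{f(X(t))-f(x^*)}{f(x_0)-f(x^*)},\qquad \tau(\alpha)=\inf\{t\in[0,1]:\nu(t)\le\alpha\}.$$
The *cdf-solvability profile* is $\Pr\{\tau(\alpha)\le t\}$, averaged over a set or distribution of problems.

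We make one assumption, with a known constant $\kappa\ge3$.

**A1** Every linear combination $W=\sum_r a_rZ(x_r)$ involving at most $T$ solutions satisfies $\mathbb{E}W^4\le\kappa(\mathbb{E}W^2)^2<\infty$.

A1 does not restrict the sizes of the variances or the strength of the correlations. It holds when the output is linear in independent inputs of kurtosis at most $\kappa$. By hypercontractivity, it holds with $\kappa=9^d$ when the output is a polynomial of degree $d$ in Gaussian inputs. In both cases the coefficients may depend arbitrarily on $x$. It also holds for some $\kappa$ whenever $\mathcal D$ is finite and fourth moments exist. It can fail when sample paths are discontinuous and solutions can be arbitrarily close.

*Remark:* Finite variance alone would not permit emulation, since a sufficiently rare shock can double the variance of an output without ever being observed. Nor is there a transfer in the opposite direction. If $0<f<1$ and the noise takes the values $\pm1$, then one replication reveals $f(x)$ exactly, which no number of calls to the twin can do.

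## 3 Emulating the Twin

### 3.1 The Wrapper

A *bundle* consists of one fresh stream for each stream label $i$ that the solver uses. Its value at the call $(x,i)$ is the output at $x$ on its $i$th stream. A *difference* is the difference of two independent bundles, divided by $\sqrt2$. After $t$ calls, each difference is a vector in $\mathbb R^t$. For fixed calls, it has mean zero and the same covariance as the noise of the twin.

We need a way to shorten a difference without revising its earlier coordinates. Let $R=LL^\top$ be a Cholesky factorization, with a zero column in $L$ at each zero pivot. Given a vector $z$, define its standardized residuals by
$$r_s=\frac{z_s-\sum_{j<s}L_{sj}r_j}{L_{ss}},$$
with $r_s=0$ if $L_{ss}=0$. For $B>0$, put
$$\tilde r_s=r_s\,\mathbb I(r_1^2+\dots+r_s^2\le B),\qquad \operatorname{trim}(z;R,B)=L\tilde r .$$
Once the squared residuals exceed $B$ in total, the remaining values of $z$ are thus replaced by regression predictions. The first $t$ coordinates of the result depend only on $z_1,\dots,z_t$ and the leading $t\times t$ block of $R$.

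Fix an integer $m\ge2$. The wrapper keeps four independent groups of bundles and draws i.i.d. standard normal weights $w_1,\dots,w_{2m}$ once. At the $t$th call it evaluates every bundle and updates the following quantities.

0. From $m$ bundles, it computes the sample mean $\bar F$.
1. From $m$ differences $z_j$, it computes $R_1=m^{-1}\sum_j z_jz_j^\top$.
2. From $m$ further differences, it computes $\tilde z_j=\operatorname{trim}(z_j;R_1,m/\log m)$ and $R_2=m^{-1}\sum_j\tilde z_j\tilde z_j^\top$.
3. From $2m$ further differences, it computes $V_j=\operatorname{trim}(z_j;R_2,m/(5000\kappa))$.

It then returns
$$\bar F_t+\frac1{\sqrt{2m}}\sum_{j=1}^{2m}w_jV_{jt}.\tag{1}$$
Each call costs exactly $9m$ replications, all at the requested solution.

### 3.2 Progress Curves and Solvability Profiles

The proof of the following theorem is in Appendix A.

**Theorem 1** *There is a constant $C_\kappa$, depending only on $\kappa$, with the following property. For every problem satisfying A1 and every solver with budget $T$, the total variation distance between the transcript under the wrapper and the transcript on the twin is at most*
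$$C_\kappa\frac{T^{3/2}}m+\frac12\sqrt{\frac Tm}.$$

All calls cost the same, so the wrapper preserves the normalized time axis. This gives the following consequence.

**Corollary 1** *Fix $\kappa\ge3$ and $\epsilon\in(0,1)$. Every solver $s$ with budget $T$ can be converted into a solver $s'$ with budget*
$$O_\kappa\big(T^{5/2}/\epsilon+T^2/\epsilon^2\big)$$
*such that, on every problem satisfying A1, the progress curve of $s'$ can be coupled to equal the progress curve of $s$ on the twin with probability at least $1-\epsilon$. On any testbed of such problems, the two cdf-solvability profiles differ by at most $\epsilon$ for all $t$ and $\alpha$.*

Likewise, a selection procedure that makes at most $T$ calls and is valid for jointly normal outputs retains its probability guarantee under A1, less $\epsilon$.

Two effects explain the choice $m\asymp T^{3/2}$. First, a difference whose squared standardized length is much larger than $m$ could be recognized inside the sum (1). Trimming such differences changes the covariance by a relative amount of order $T/m$. A solver making $T$ calls cannot detect changes much smaller than $T^{-1/2}$.

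Second, replacing one summand in (1) by a Gaussian vector incurs a fourth-order error. The direct bound on that error is $T^2/m^2$, which would lead to $T^3$ replications in all. Lemma 1 in Appendix A improves it to $T^{3/2}/m^2$ for every adaptive solver.

*Remark:* The Gaussian weights are those of the multiplier bootstrap; see, e.g., Chernozhukov et al. [2013]. Replacing summands one at a time is Lindeberg's method. Retiring a sample when its cumulative influence reaches a threshold resembles the privacy filter of Feldman and Zrnic [2021]. Here influence must be measured against an unknown covariance, which is the purpose of Groups 1 and 2.

## 4 Can a Better Solver Avoid the Cost?

A solver written for a particular class of simulations need not emulate anything, so it might be much cheaper than the wrapper. In the worst case it is not. The proofs for this section are in Appendix B.

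**Theorem 2** *There is an absolute constant $c>0$ such that, for all sufficiently large $T$, there is a distribution over problems on a common finite domain, each satisfying A1 with $\kappa=4$, for which the following hold.*

1. *One solver with budget $T$ ends at an optimal solution of the twin of each problem with probability at least $0.99$.*
2. *For every solver with budget at most $cT^{5/2}/(\log T)^{3/2}$, the probability of ever recommending a solution better than $x_0$ on the random problem is at most $0.01$.*

For every $\alpha\in[0,1)$, the solvability profile on the twins therefore reaches $0.99$, while every profile on the simulations stays at or below $0.01$ despite the larger budget. Together with Theorem 1, this identifies $5/2$ as the worst-case exponent for each fixed $\kappa\ge4$.

In the construction, a large smooth noise component makes a stream useless until it has been called about $T/2$ times. Beneath that component, rare shocks add a little variance in an unknown subspace. An optimal solution must lean toward this subspace without aligning with any individual shock. The twin spreads the shocks evenly over all streams, so one stream supplies such a solution. On the simulation, a solver must collect about $\sqrt T$ shocks, and it must open about $T$ streams to find each one (ignoring logarithms).

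*Remark:* These problems are built for the lower bound and are not meant to be typical. The test for alignment with individual shocks is borrowed from tracing attacks [Dwork et al., 2015]. Tasks that ask for a weak correlation with a hidden object were used in query complexity by Gavinsky et al. [2019]. Raising the required correlation by a factor $\sqrt{\log T}$ to defeat guessing follows Ben-David and Blais [2020].

Most of the cost persists without rare shocks.

**Proposition 1** *There is an absolute constant $c>0$ such that, for all sufficiently large $T$, there are two problems with the following properties. Every linear combination $W$ as in A1 has kurtosis at most $4$ and satisfies $\mathbb{E}e^{W}\le e^{\operatorname{Var}W}$. One solver with budget $T$ ends at the optimum of either twin with probability at least $0.99$. No solver with budget at most $cT^2$ ends at the optimum of the problems themselves with average probability above $0.51$.*

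## 5 Conclusions

Under bounded kurtosis, success on Gaussian problems with the correct covariance does certify success on the underlying simulations, for every solver and every pattern of stream reuse. The budget grows from $T$ to order $T^{5/2}$, and in the worst case this cannot be avoided, apart from a logarithmic factor. Matching variances and CRN correlations thus limits how much easier a synthetic problem can be than the simulation, but leaves a polynomial gap.

We have not optimized constants, and the wrapper is intended as a reduction more than as software. We leave open the factor $(\log T)^{3/2}$, and the exponent for sub-Gaussian noise, which lies between $2$ and $5/2$.

# Appendices

## A Proof of Theorem 1

In this appendix, $C$ and $c$ denote positive constants depending only on $\kappa$, and "distance" means total variation distance. Put $\delta=T^{3/2}/m$. We may assume that $\delta$ is smaller than a suitable constant, since otherwise the theorem is trivial. In particular, $m/T$ is large.

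### A.1 Conventions

We condition on the solver's own randomness and allow the solver to know the problem.

**Redundant calls.** Suppose that the noise at a call is almost surely a linear combination of the noises at earlier calls. Then $\bar F-f$ and all differences obey this linear relation. So do the trimmed vectors, which lie in the ranges of $R_1$ and $R_2$. The answer is therefore the same function of the earlier answers under the wrapper and on the twin. The call produces zero pivots and does not affect later answers. We delete such calls.

**Standardization.** The true covariance of the remaining calls is $\Gamma\Gamma^\top$, where $\Gamma$ is lower triangular with positive diagonal. We replace every noise vector $z$ by $\Gamma^{-1}z$, and $R_i$ by $\Gamma^{-1}R_i\Gamma^{-\top}$. Trimming with respect to an invertible matrix commutes with this change.

Sums of independent centered variables of kurtosis at most $\kappa$ have kurtosis at most $\kappa$, because $\kappa\ge3$. For fixed calls, a difference $z$ is therefore *regular*, meaning that
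$$\mathbb{E}z=0,\qquad \mathbb{E}zz^\top=I,\qquad \mathbb{E}\langle u,z\rangle^4\le\kappa|u|^4\quad\text{for all }u.$$

**Predictability.** Let $g\in\mathbb R^T$. A vector $y(g)$ is *predictable* if $y_t$ depends on $g$ only through $g_1,\dots,g_{t-1}$. A symmetric matrix $S(g)$ is predictable if its leading $t\times t$ block depends only on those coordinates. For predictable $y$ and $S\succ0$, let $\mathsf N[y,S]$ be the law whose density at $g$ is the $N(y(g),S(g))$ density evaluated at $g$.

Suppose that $w$ is a standard normal vector and that $g_t=y_t+\langle M_t,w\rangle$, where $y_t$ and the row $M_t$ depend only on $g_1,\dots,g_{t-1}$. If $MM^\top\succ0$, successive Gaussian conditioning shows that $g\sim\mathsf N[y,MM^\top]$. We write $L_S$ for the Cholesky factor of $S$.

**Halting.** A transcript that stops early is padded with independent standard normals. Accordingly, $y$ is padded with zeros and $S$ with an identity block.

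Suppose that two experiments share a random element $U$, and that $U$ and the calls up to the current one determine whether that call is *bad*. Suppose also that, for each value of $U$, the transcripts halted just before the first bad call are within distance $\eta$. Coupling the halted transcripts shows that the complete transcripts are within distance
$$\eta+\Pr\{\text{a bad call occurs}\},\tag{2}$$
where the probability may be computed in either experiment.

### A.2 Two Adaptive Comparisons

**Lemma 1** *Let $g\sim N(0,I_T)$, and let $\omega$ be independent of $g$. Let $y(g,\omega)$ be predictable for each $\omega$. Suppose that $|y|^2\le b$ and that $\mathbb{E}_\omega\langle u,y\rangle^4\le a^4|u|^4$ for all $g$ and $u$. Put $\Sigma_y=\mathbb{E}_\omega yy^\top$ and*
$$W(g)=\mathbb{E}_\omega\big[e^{-|y|^2/2}\cosh\langle g,y\rangle\big]-1-\tfrac12\big(g^\top\Sigma_yg-\operatorname{tr}\Sigma_y\big).$$
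*Then $\mathbb{E}|W|\le Ca^4e^{3b/2}T^{3/2}$, where $C$ is absolute.*

The first term of $W$ is the density, relative to $N(0,I)$, of the mixture of $\mathsf N[\pm y,I]$ over $\omega$ and a fair sign.

*Proof.* Write $g_t=B_t-B_{t-1}$ for a Brownian motion $B$ independent of $\omega$. Define
$$s_r=\int_0^r y_{\lceil q\rceil}\,dB_q,\qquad v_r=\int_0^r y_{\lceil q\rceil}^2\,dq,$$
and let
$$\rho(s,v)=e^{-v/2}\cosh s-1-\tfrac12(s^2-v),\qquad h(s,v)=\partial_s\rho=e^{-v/2}\sinh s-s.$$
Both functions are annihilated by $\partial_v+\frac12\partial_s^2$, and $v_T\le b$. For each $\omega$, Itô's formula therefore shows that $h_r=h(s_r,v_r)$ is a square-integrable martingale and that $\rho(s_T,v_T)=\int_0^Th_ry_{\lceil r\rceil}\,dB_r$. Also, $W=\mathbb{E}_\omega\rho(s_T,v_T)$.

By martingale representation, $\operatorname{sign}W$ equals a constant plus $\int_0^T\theta_r\,dB_r$. It is bounded, so the Burkholder–Davis–Gundy inequality gives $\mathbb{E}(\int_0^T\theta_r^2\,dr)^2\le C$. The vector with coordinates $u_t=\int_{t-1}^t\theta_r\,dr$ thus satisfies $\mathbb{E}|u|^4\le C$, and it does not depend on $\omega$. The Itô isometry, the martingale property of $h_r$ and Hölder's inequality give
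$$\mathbb{E}|W|=\mathbb{E}\int_0^T\theta_rh_ry_{\lceil r\rceil}\,dr=\mathbb{E}\big[h_T\langle u,y\rangle\big]\le Ca\,\big(\mathbb{E}|h_T|^{4/3}\big)^{3/4}.\tag{3}$$
In the last step we applied the fourth-moment hypothesis conditionally on $B$.

Now write $s=s_T$ and $v=v_T$. The same hypothesis gives $\mathbb{E}s^4\le3a^4T^2$ and $\mathbb{E}v^2\le a^4T^2$. Let $\Phi(s)=\cosh2s-1-2s^2\ge0$. Since $|h_T|\le|\sinh s-s|+|s|v/2$,
$$|h_T|^{4/3}\le C\big(\Phi(s)+s^4+v^2\big).$$
The identities $\mathbb{E}[e^{-2v}\cosh2s]=1$ and $\mathbb{E}s^2=\mathbb{E}v$ imply
$$e^{-2b}\,\mathbb{E}\Phi(s)\le\mathbb{E}\big[e^{-2v}\Phi(s)\big]\le1-\mathbb{E}\big[(1+2s^2)(1-2v)\big]=4\,\mathbb{E}s^2v\le Ca^4T^2.$$
Hence $\mathbb{E}|h_T|^{4/3}\le Ce^{2b}a^4T^2$, and (3) completes the proof. $\square$

**Lemma 2** *If $\Sigma$ is predictable and $\|\Sigma(g)-I\|\le\eta\le1/2$ for all $g$, then $\mathsf N[0,\Sigma]$ is within distance $\eta\sqrt T$ of $N(0,I)$.*

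*Proof.* Put $E=\Sigma-I$. We have $\log\det\Sigma\le\operatorname{tr}E$ and $\Sigma^{-1}-I\preceq-E+2E^2$. With $g\sim N(0,I)$, it follows that
$$\mathrm{KL}\big(N(0,I)\,\|\,\mathsf N[0,\Sigma]\big)\le\tfrac12\mathbb{E}\big[\operatorname{tr}E-g^\top Eg\big]+\eta^2T.$$
The expectation vanishes by predictability, because
$$g^\top Eg-\operatorname{tr}E=\sum_t\Big(E_{tt}(g_t^2-1)+2g_t\sum_{s<t}E_{ts}g_s\Big).$$
Pinsker's inequality gives the result. $\square$

### A.3 Trimming for a Fixed Sequence of Calls

Vectors in this subsection have dimension at most $T$. Put $c_1=1/(16\kappa)$.

**Lemma 3** *Let $z$ be regular, let $R\succeq c_1I$ be fixed, and let $\tilde z=\operatorname{trim}(z;R,B)$. Then $\tilde z^\top R^{-1}\tilde z\le B$, and*
$$\Pr\{\tilde z\ne z\}\le\frac{CT^2}{B^2},\qquad \mathbb{E}\langle u,\tilde z\rangle^4\le C(u^\top Ru)^2,\qquad \|\mathbb{E}\tilde z\tilde z^\top-I\|\le\frac{C\|R\|T}B.$$

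*Proof.* The first assertion holds by definition. The residual vector $r=L_R^{-1}z$ satisfies $\mathbb{E}\langle a,r\rangle^4\le C|a|^4$ for all $a$. Thus $\mathbb{E}|r|^4\le CT^2$, and Markov's inequality bounds the probability of trimming.

We use the following inequality of Móricz [1976]. If $b_s\ge0$ and $\mathbb{E}(\sum_{s=i}^jY_s)^4\le(\sum_{s=i}^jb_s)^2$ for all $i\le j$, then $\mathbb{E}\max_j(\sum_{s\le j}Y_s)^4\le C(\sum_sb_s)^2$, with no assumption of independence. Take $a=L_R^\top u$ and $Y_s=a_sr_s$. Then $\langle u,\tilde z\rangle$ is a partial sum of the $Y_s$, and $|a|^2=u^\top Ru$. This proves the fourth-moment bound.

Finally,
$$\big|\mathbb{E}\langle u,\tilde z\rangle^2-|u|^2\big|\le\mathbb{E}\big[(\langle u,\tilde z\rangle^2+\langle u,z\rangle^2)\,\mathbb I(\tilde z\ne z)\big],$$
and the Cauchy–Schwarz inequality gives the last bound. $\square$

The next lemma uses the small-ball argument of Koltchinskii and Mendelson [2015].

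**Lemma 4** *Let $z$ be regular, and suppose that $\Pr\{\tilde z\ne z\}\le1/(4\kappa)$. For $m\ge CT$ independent copies of $\tilde z$, we have $m^{-1}\sum_j\tilde z_j\tilde z_j^\top\succeq c_1I$ with probability at least $1-e^{-cm}$.*

*Proof.* For a unit vector $u$, the Paley–Zygmund inequality gives $\Pr\{|\langle u,z\rangle|\ge1/2\}\ge9/(16\kappa)$. The corresponding probability for $\tilde z$ is at least $5/(16\kappa)$. These events are unions of two half-spaces, so they form a class of VC dimension $O(T)$. By the Vapnik–Chervonenkis inequality, all their empirical frequencies are at least $1/(4\kappa)$, except with probability $e^{-cm}$. $\square$

**Lemma 5** *For a fixed sequence of calls, with probability at least $1-C\delta$,*
$$R_1\succeq c_1I\qquad\text{and}\qquad c_1I\preceq R_2\preceq36I.\tag{4}$$

*Proof.* We have $\mathbb{E}\|R_1-I\|_F^2\le\kappa T^2/m$. By Markov's inequality and Lemma 4, with probability at least $1-C\delta$,
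$$R_1\succeq c_1I\qquad\text{and}\qquad\|R_1-I\|_F^2\le\kappa\sqrt T.$$
Condition on such an $R_1$, so that $\|R_1\|\le CT^{1/4}$. Note that $T^{5/4}(\log m)/m\le C\delta^{5/6}$. For a trimmed difference $\tilde z$ in Group 2, Lemma 3 therefore gives $\Pr\{\tilde z\ne z\}\le1/(4\kappa)$ and $\mathbb{E}\tilde z\tilde z^\top\preceq2I$. The lower bound on $R_2$ follows from Lemma 4.

For the upper bound, let $P$ project onto the eigenspaces of $R_1$ with eigenvalues above $2$. Then $\operatorname{tr}(PR_1)\le2\|R_1-I\|_F^2\le C\sqrt T$. Applying Lemma 3 to these eigenvectors gives $\mathbb{E}|P\tilde z|^4\le CT$. By Chebyshev's inequality in Frobenius norm, the empirical second-moment matrix of $P\tilde z$ has norm at most $3$, except with probability $CT/m$.

The other component satisfies $|(I-P)\tilde z|^2\le2\tilde z^\top R_1^{-1}\tilde z\le2m/\log m$. We apply the matrix Chernoff bound [Tropp, 2012]: independent matrices of dimension at most $T$ with $0\preceq Y_j\preceq bI$ and $\|\sum_j\mathbb{E}Y_j\|\le\mu$ satisfy
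$$\Pr\Big\{\Big\|\sum_jY_j\Big\|\ge s\Big\}\le T(e\mu/s)^{s/b}\qquad(s\ge e\mu).$$
Take $b=2/\log m$, $\mu=2$ and $s=2e^2$. The empirical second-moment matrix of $(I-P)\tilde z$ then has norm at most $2e^2$, except with probability $T/m$. Combining the two components gives $\|R_2\|\le2(3+2e^2)\le36$. $\square$

### A.4 Completing the Proof

**Step 1: The mean.** Let $\mathcal E$ be the experiment that returns $\bar F$ plus the Gaussian noise of the twin. Conditional on Group 0, the standardized deviations of the answers from $f$ have law $N(0,I)$ on the twin. In $\mathcal E$ they have law $\mathsf N[\bar z,I]$, where $\bar z=\Gamma^{-1}(\bar F-f)$.

On the twin, the calls are independent of Group 0. The expected divergence $\mathrm{KL}(N(0,I)\,\|\,\mathsf N[\bar z,I])$ is therefore $\frac12\mathbb{E}|\bar z|^2\le T/(2m)$. By Pinsker's inequality, the twin and $\mathcal E$ are within distance $\frac12\sqrt{T/m}$. It remains to compare $\mathcal E$ with the wrapper.

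**Step 2: Groups 1 and 2.** Declare a call bad if (4) fails for the calls up to and including it. In $\mathcal E$ the calls are independent of Groups 1 and 2, and (4) passes to leading blocks. By Lemma 5, a bad call occurs with probability at most $C\delta$. By (2), we may condition on Groups 0, 1 and 2 and halt the solver before the first bad call.

Let $g$ be $\Gamma^{-1}$ applied to the answers minus $\bar F$. In $\mathcal E$, its law is $N(0,I)$. Under the wrapper,
$$g=(2m)^{-1/2}\sum_{j=1}^{2m}w_jV_j,\qquad V_j=V(g,\omega_j),\tag{5}$$
where the $\omega_j$ are i.i.d. and $V$ is predictable. Here and below, formulas refer to the coordinates before halting.

**Step 3: The covariance.** Put $\Sigma(g)=\mathbb{E}_\omega VV^\top$, which is predictable. For every $g$, Lemma 3 and (4) give
$$|V|^2\le\frac{36m}{5000\kappa},\qquad \mathbb{E}_\omega\langle u,V\rangle^4\le C|u|^4,\qquad \|\Sigma-I\|\le\frac{CT}m\le\frac12.\tag{6}$$
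They also show that the probability of trimming is at most $1/(4\kappa)$.

For $0\le k\le2m$, let $H_k$ be the experiment obtained from (5) by replacing $w_jV_j$ with $L_\Sigma\zeta_j$ for each $j>k$. Here the $\zeta_j$ are independent $N(0,I_T)$ vectors. Then $H_{2m}$ is the wrapper and $H_0=\mathsf N[0,\Sigma]$. By Lemma 2, $H_0$ is within $C\delta$ of $N(0,I)$.

**Step 4: One replacement.** To compare $H_k$ with $H_{k-1}$, condition on $\omega_1,\dots,\omega_{k-1}$. The summands other than the $k$th form a Gaussian background with predictable covariance
$$S=\frac1{2m}\Big(\sum_{j<k}V_jV_j^\top+(2m-k)\Sigma\Big).$$
Suppose that $S\succeq(c_1/2)I$ for every $g$. The triangular bijection $g\mapsto L_S^{-1}g$ preserves predictability. It turns each of the two experiments into a mixture of laws $\mathsf N[\pm ry,I]$, with a fair sign and a multiplier $r$ independent of the randomness in $y$:

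- In $H_k$, we have $r=|w_k|$ and $y=(2m)^{-1/2}L_S^{-1}V_k$.
- In $H_{k-1}$, we have $r=|\zeta_k|/\sqrt T$ and $y=(T/(2m))^{1/2}L_S^{-1}L_\Sigma\,\zeta_k/|\zeta_k|$.

In both cases $\mathbb{E}r^2=1$, and $y$ has second-moment matrix $(2m)^{-1}L_S^{-1}\Sigma L_S^{-\top}$. By (6), both choices of $y$ satisfy the hypotheses of Lemma 1 with $a=C/\sqrt m$ and $b=1/8$.

Apply Lemma 1 to $ry$ conditionally on $r$, and then average over $r$. The quadratic terms for the two experiments cancel. Moreover, $r^2$ is an average of $\chi_1^2$ variables in both cases, so Jensen's inequality gives $\mathbb{E}[r^4e^{3r^2/16}]\le C$. The distance between $H_k$ and $H_{k-1}$ is therefore at most
$$CT^{3/2}/m^2=C\delta/m.\tag{7}$$

**Step 5: All replacements.** For $k\le m$, we have $S\succeq\Sigma/2\succeq I/4$. Summing (7) shows that $H_m$ is within $C\delta$ of $N(0,I)$.

For $k>m$, we have $S\succeq S_0:=(2m)^{-1}\sum_{j\le m}V_jV_j^\top$. Now declare a call bad if the current leading block of $S_0$ has an eigenvalue below $c_1/2$. With the solver halted before such a call, (7) applies for every $k>m$. The halted versions of $H_m$ and $H_{2m}$ are thus within $C\delta$, conditionally on $\omega_1,\dots,\omega_m$. By (2), it suffices to bound the probability of a bad call in $H_m$.

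Given $\omega_1,\dots,\omega_m$, the law of $g$ in $H_m$ is $\mathsf N[0,S_0+\Sigma/2]$. Its density is at most $(2/\sqrt{2\pi})^T\le1$. For each fixed $g$, Lemma 4 bounds the probability of a bad call, over $\omega_1,\dots,\omega_m$, by $e^{-cm}$. Integrating over the ball $|g|^2\le m$ gives
$$\Pr\nolimits_{H_m}\{\text{a bad call occurs},\ |g|^2\le m\}\le(2\pi em/T)^{T/2}e^{-cm}\le e^{-cm/2}\le C\delta,$$
since $m/T$ is large. Finally, $\Pr_{H_m}\{|g|^2>m\}\le T/m+C\delta$, because $H_m$ is within $C\delta$ of $N(0,I)$.

The wrapper is therefore within $C\delta$ of $\mathcal E$. Together with Step 1, this proves the theorem. $\square$

## B Proofs of the Lower Bounds

Put $n=2\lfloor T/4\rfloor$, and let $N$ denote the budget on the simulation. Limits are taken as $T\to\infty$.

### B.1 Making Streams Expensive

Both constructions include $2n$ solutions $p_1,\dots,p_{2n}$, called *probes*, with outputs
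$$F(p_i,\xi)=2+\Lambda P(i)+Y_i.$$
Here $P$ is a polynomial of degree less than $n$ with i.i.d. standard normal coefficients. The vector $Y\in\mathbb R^n$ is centered and independent of $P$, with $\mathbb{E}|Y|^2\le2n$. We set $Y_i=0$ for $i>n$. The noise at all other solutions is independent of $(P,Y)$.

On the twin, $Y$ is replaced by a Gaussian vector $Y^G$ with the same covariance. A solver recovers $Y^G$ with $2n\le T$ calls on one stream, by interpolating $P$ from the last $n$ probes.

On the simulation, let $A$ index the first $n$ distinct probes called on a stream, and let $a_j$, $j\in A$, be their answers. Any further probe $p_i$ on that stream returns
$$\sum_{j\in A}\lambda_{ij}(a_j-Y_j)+Y_i,\tag{8}$$
where the $\lambda_{ij}$ are Lagrange interpolation weights. Define a *locked oracle* that returns $2+\Lambda P(j)$ at the first $n$ distinct probes and uses (8) thereafter.

**Lemma 6** *There is a $\Lambda$, depending only on $n$ and $N$, such that the transcripts of any solver with budget $N$ under the true and locked oracles are within total variation distance $0.001$.*

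*Proof.* Label the streams in order of first use, and condition on their vectors $Y$. Given the past, each of the first $n$ distinct probe answers on a stream is normal under both oracles. The two variances agree. They are at least $c_n\Lambda^2$, because any $n$ evaluations of $P$ are linearly independent. The two means differ by at most $C_n|Y|$. All other answers have identical conditional laws. The expected Kullback–Leibler divergence is thus at most $C_n'N/\Lambda^2$, which is small for large $\Lambda$. $\square$

Under the locked oracle, a stream's vector $Y$ has no effect until its $(n+1)$st distinct probe. We may therefore draw $\lfloor N/n\rfloor$ independent copies of $Y$ in advance and assign them to streams as they are needed.

### B.2 Proof of Theorem 2

**The problems.** Put $\ell=\log n$, $M=n^5$ and $\gamma=A_0\sqrt{\ell/n}$, where $A_0$ is a large absolute constant. Let $\Pi$ be a uniformly random orthogonal projection of rank $n/2$ in $\mathbb R^n$, and put $J=2\Pi-I$. Given $\Pi$, draw $v_1,\dots,v_M$ independently from $N(0,\Pi)$. Let $\hat\Pi=M^{-1}\sum_lv_lv_l^\top$.

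Call this instance *good* if
$$\|\hat\Pi-\Pi\|_F\le1,\qquad \max_l|v_l|^2\le n,\qquad \frac1M\sum_l\langle u,v_l\rangle^4\le4|u|^4\quad\text{for all }u.$$
The empirical second- and fourth-moment tensors have expected squared Frobenius error $O(n^4/M)$, and $|v_l|^2\sim\chi^2_{n/2}$. The instance is therefore good with probability $1-o(1)$. Our distribution of problems is conditioned on this event.

On each stream, let $Y$ be a standard normal vector plus an independent *shock*. With probability $4\gamma^2$ the shock is $\pm v_l/\sqrt{4\gamma}$, with a uniform sign and a uniform index $l$. Otherwise it is zero. Then $\operatorname{Cov}Y=I+\gamma\hat\Pi\preceq2I$.

The remaining solutions, called *candidates*, are the points $y\in n^{-2}\mathbb Z^n$ with $|y|^2\le2n$. Let $\mathcal G$ be the set of candidates satisfying
$$y^\top Jy\ge\gamma n/4\qquad\text{and}\qquad\max_l|\langle y,v_l\rangle|\le6\sqrt{n\ell}.$$
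The output at a candidate is $\mathbb I(y\notin\mathcal G)$ plus independent standard normal noise. We take $x_0=0$, so that $f(x_0)=1$. Only the members of $\mathcal G$ improve on $x_0$, and they are all optimal.

To check A1, consider a linear combination with coefficient vector $u$ on the first $n$ probes. It is the sum of a normal variable of variance at least $|u|^2$ and an independent centered shock term. The fourth moment of the shock term is at most $4\gamma^2(4\gamma)^{-2}\cdot4|u|^4=|u|^4$. The kurtosis of the sum is thus at most $4$.

**The twin.** The solver recovers $Y^G\sim N(0,I+\gamma\hat\Pi)$ and rounds it to the grid. It recommends the result if that is a candidate, and $x_0$ otherwise.

The variable $(Y^G)^\top JY^G$ has mean $\gamma\operatorname{tr}\hat\Pi\ge\gamma(n/2-\sqrt n)$ and variance at most $8n$. Each $\langle Y^G,v_l\rangle$ has variance at most $2n$, so it exceeds $5\sqrt{n\ell}$ in absolute value with probability at most $2n^{-25/4}$. Uniformly over good instances, with probability $1-o(1)$,
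$$|Y^G|^2\le3n/2,\qquad (Y^G)^\top JY^G\ge\gamma n/3,\qquad \max_l|\langle Y^G,v_l\rangle|\le5\sqrt{n\ell}.$$
Rounding changes each of these quantities by $O(1/n)$, so the recommendation lies in $\mathcal G$. This proves Part 1 and shows that $\mathcal G$ is nonempty.

**One guess from few shocks.** For now, do not condition on the instance being good. Put $k=\lfloor\gamma n/(1200\ell)\rfloor$. We claim that any candidate $y$ determined by $k$ specified vectors, say $v_1,\dots,v_k$, satisfies
$$\Pr\{y\in\mathcal G\}\le n^{-4}.\tag{9}$$

Let $E$ be the span of these vectors, and write $y=y_E+y_\perp$. They are standard normal vectors in a space of dimension $n/2$, and $k=o(n)$. Their Gram matrix therefore has smallest eigenvalue at least $n/4$, except with probability $e^{-cn}$ [Vershynin, 2018, Chapter 4]. On this event, $y\in\mathcal G$ implies
$$|y_E|^2\le\frac4n\sum_{l\le k}\langle y,v_l\rangle^2\le144k\ell\le\gamma n/8.$$
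Since $y^\top Jy=|y_E|^2+y_\perp^\top Jy_\perp$, it also implies $y_\perp^\top Jy_\perp\ge\gamma n/8$.

Given $v_1,\dots,v_k$, rotational invariance shows that the restriction of $\Pi$ to $E^\perp$ is a uniform projection of rank $n/2-k$. For $y_\perp\ne0$, the ratio $y_\perp^\top Jy_\perp/|y_\perp|^2$ is then distributed as a 2-Lipschitz function of a uniform point on the unit sphere of $\mathbb R^{n-k}$. Its mean is $-k/(n-k)\le0$. By concentration on the sphere [Vershynin, 2018, Chapter 5], it is at least $\gamma/16$ with probability at most $2e^{-cn\gamma^2}=2n^{-cA_0^2}$. Because $|y_\perp|^2\le2n$, a sufficiently large $A_0$ gives (9).

**An arbitrary solver.** Take
$$N=\Big\lfloor\frac{kn}{800\gamma^2}\Big\rfloor\asymp\frac{T^{5/2}}{(\log T)^{3/2}},$$
and choose $\Lambda$ by Lemma 6. Run the solver with the locked oracle, and answer every call at a candidate as though that candidate were outside $\mathcal G$. This modification has no effect until the solver calls a member of $\mathcal G$. It therefore suffices to bound the probability that any of the at most $2N+1$ candidates called or recommended in the modified run lies in $\mathcal G$.

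The expected number of shocks among the $\lfloor N/n\rfloor$ vectors drawn in advance is at most $k/200$. With probability at least $0.995$, there are at most $k$ shocks. Condition on all randomness other than $\Pi,v_1,\dots,v_M$, including the occurrences, signs and indices of the shocks. If there are at most $k$ shocks, the modified run is a function of $k$ specified vectors $v_l$.

By (9), the run meets $\mathcal G$ with probability at most $0.005+(2N+1)n^{-4}=0.005+o(1)$. Conditioning on a good instance multiplies this bound by $1+o(1)$. Returning to the true oracle adds at most $0.001$. The total is below $0.01$ for large $T$, which proves Part 2. $\square$

### B.3 Proof of Proposition 1

Index the two problems by $\theta=\pm1$, and put $\gamma=30/\sqrt n$. Use the probes of Section B.1 with $Y=\sigma\zeta$, where $\zeta\sim N(0,I_n)$. Independently of $\zeta$, let $\sigma^2$ equal $2$ with probability $1/2+\theta\gamma$, and $1$ otherwise. Add three solutions $x_0,x_1,x_{-1}$ with independent standard normal noises. Set $f(x_\theta)=0$, and give the other two the value $T^{-2}$.

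Given $\sigma$, every linear combination $W$ is normal, and its two possible conditional variances are within a factor of $2$. Hence its kurtosis is at most $27/8$, and $\mathbb{E}e^W\le e^{\operatorname{Var}W}$.

On the twin, $Y^G\sim N(0,(3/2+\theta\gamma)I)$. By Chebyshev's inequality, the sign of $|Y^G|^2/n-3/2$ equals $\theta$, except with probability at most $8/(n\gamma^2)<0.01$.

Under the locked oracle, each of the $\lfloor N/n\rfloor$ copies of $Y$ contributes at most $C\gamma^2$ to the Kullback–Leibler divergence between the two problems. Each call at $x_{\pm1}$ contributes at most $T^{-4}/2$. For $N=\lfloor cT^2\rfloor$ with $c$ small, Pinsker's inequality and Lemma 6 place the two true transcript laws within total variation distance $0.02$. The final recommendation therefore equals $x_\theta$ with average probability at most $0.51$. $\square$
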